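# Recomputing the Bonferroni Correction over the Survivors in Sequential Elimination Procedures for Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully sequential elimination procedures usually divide the error probability among $K-1$ comparisons and keep that division to the end. This paper asks whether $K$ can be replaced, after every elimination, by the number of systems still in contention, without discarding any data. For independent normal systems with a common known variance, the answer depends on the slope of the elimination boundary. (1) For boundaries generated by mixtures of rising lines, the replacement is asymptotically free: at nominal level $\alpha\to0$, the error probability is at most $(1+o(1))\alpha$, uniformly in $K$ and the means. This holds without an indifference zone, and also with one under an integrability condition on the mixture. (2) For the same boundaries, explicit thresholds that do not involve $K$ give a guarantee at every $\alpha$. (3) In the slippage configuration, as $\alpha\to0$, the replacement multiplies the two-system error probability by a harmonic number for a flat boundary, and by $K-1$ for the Kim–Nelson triangular boundary. For rising boundaries we also prove a sample-size bound in which the $j$th best system is charged $\log(j-1)$ in place of $\log(K-1)$.

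**Keywords:** ranking and selection • Bonferroni correction • sequential elimination • ranked Brownian motions

## 1. Introduction

A fixed-precision ranking and selection (R&S) procedure must find the system with the largest mean among $K$ candidates, with a probability of correct selection (*PCS*) of at least $1-\alpha$. Elimination procedures sample every surviving system once per iteration and remove those that fall far enough behind. Most of them decide what is far enough by a Bonferroni correction over the $K-1$ rivals of the best system (Paulson 1964, Kim and Nelson 2001, Fan et al. 2016). A similar factor appears in best-arm identification (Even-Dar et al. 2006, Kaufmann and Koolen 2021); de Heide (2026) explains its role. When 498 of 500 systems are gone, the last comparison is still run at level $\alpha/499$.

Wang et al. (2023) avoid an explicit correction by testing each hypothesis "system $i$ is best" with an adaptive likelihood ratio, which can use an indifference-zone parameter but does not need one. With unit variances, their first procedure removes system $i$ when the ordinary log generalized likelihood ratio against it exceeds

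$$\log\frac1\alpha+\sum_{m=n_0+1}^{n}\ \sum_{j\in\mathcal S_m}\frac{(X_{j,m}-\widehat\mu_{j,m-1})^2}{2m}.\tag{1}$$

Here $\mathcal S_m$ is the surviving set, $\widehat\mu_{j,m}$ is a sample mean, and $n_0$ is the warm-up length. Formula (1) follows from their definitions and the updating formula for a sum of squares.

Two features of this rule suggest our question. Without an indifference zone, the statistic involves only the systems that are ahead of $i$. Also, the threshold (1) stops charging for a system once it is eliminated, although it never returns what has already been charged. Can the threshold forget the eliminated systems altogether? The simplest such rule would use level $\alpha/(m-1)$ whenever $m$ systems survive.

The usual step-down argument does not justify this rule, because all $K-1$ pairwise hypotheses about the best system are true. The surviving rivals have been selected for their good luck. In addition, a lucky leader removes other systems and thereby lowers the threshold that it must clear to remove the best one.

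Existing sequential methods avoid this difficulty. Some use fresh samples in each round (Karnin et al. 2013, Zhong and Hong 2022). Huang et al. (2026) reuse samples in a tournament, and pay for every opponent that the best system could have met. The procedures of Frazier (2014) and Dieker and Kim (2021) avoid the Bonferroni inequality but require an indifference zone, and their constants depend on $K$. Procedures with unequal adaptive sampling can avoid $\log K$ at the price of larger leading constants (Jamieson et al. 2014); they are outside the class studied here.

The closest precedents concern a single sample of fixed size. They include stepwise and adaptive subset selection (Somerville 1985, Finner and Giani 1994, Chen et al. 2024), the conditionalized Bonferroni method (Ellis et al. 2020), and inference on a winner that adapts to the number of plausible winners (Zrnic and Fithian 2025, Shi and Barber 2026). We know of no corresponding guarantee under continuous monitoring when eliminated systems are no longer sampled.

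For independent normal systems with a common known variance, we establish the following.

1. **Validity for rising boundaries.** Without an indifference zone, any mixture boundary (2) can be used at level $1/((m-1)x)$, where $x=2/\alpha+\sqrt{3/\alpha}+1$. With an indifference zone, a similar result holds under an integrability condition (Theorem 1). In both cases $x=(1+o(1))/\alpha$ suffices as $\alpha\to0$, uniformly in $K$ and the means (Theorem 2).

2. **A correction by rank.** In our sample-size bound, the $j$th best system pays for $j-1$ comparisons. The leading constant is the one in corollary 2 of Wang et al. (2023) (Theorem 3).

3. **A transition at slope zero.** With an indifference zone, the same rule fails for a flat boundary and for triangular boundaries no steeper than that of Kim and Nelson (2001). We find the exact limiting inflation of the error in the slippage configuration (Theorem 4).

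Our boundaries come from the method of mixtures (Robbins and Siegmund 1970). Averaging over relabelings of the systems is also a standard device, used for instance by Frazier (2014). The new ingredient is a supermartingale in which each system is compared only with those ahead of it, so that removing the last system leaves every other term unchanged.

Section 2 states the problem and the procedure. Section 3 treats rising boundaries, and Section 4 treats flat and falling ones. Section 5 compares thresholds numerically, and Section 6 concludes. Proofs not given in the text are in the appendix.

## 2. Problem Statement and Methodology Overview

### 2.1. Problem Setup

Let $\delta\ge0$ be the indifference-zone parameter, with $\delta=0$ when none is specified. We scale the common known variance to one.

**Assumption 1.** *The observations $X_{j,n}\sim\mathcal N(\mu_j,1)$, $j\in[K]=\{1,\dots,K\}$, $n\ge1$, are independent.*

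**Assumption 2.** *The gaps $\Delta_j=\mu_1-\mu_j$ satisfy $0<\Delta_2\le\dots\le\Delta_K$ and $\Delta_2\ge\delta$.*

Thus system 1 is best, and inferior systems may be tied. The procedure does not know this ordering. Write $W_j(n)=\sum_{m\le n}X_{j,m}$, and call the survivor with the smallest $W_j(n)$ the *trailing* system. Ties among the sums have probability zero. We write $\operatorname{avg}$ for an arithmetic mean, with the empty mean equal to zero.

### 2.2. Procedure

For a slope $\gamma>-\delta$ and a probability distribution $F$ on slopes, define

$$M_\gamma(d,n)=e^{\lambda(d-\gamma n)},\quad \lambda=\delta+\gamma,\qquad M_F(d,n)=\int M_\gamma(d,n)\,F(d\gamma).\tag{2}$$

Under Assumptions 1 and 2, $M_F(W_j(n)-W_1(n),n)$ is a nonnegative supermartingale that starts at one, for each $j\ne1$.

The inequality $M_\gamma(d,n)\ge x$ says that $d$ has reached the line $\lambda^{-1}\log x+\gamma n$. Paulson's boundaries have negative slopes, and the Kim–Nelson boundary has slope $-\delta/2$. We call the boundary *rising* if $F$ is concentrated on $(0,\infty)$. When $\delta=0$, every boundary of the form (2) is rising.

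**Algorithm 1** (Procedure $Proc(F,x)$)

1. Set $\mathcal S\leftarrow[K]$ and $n\leftarrow0$.
2. Set $n\leftarrow n+1$ and take one observation from each system in $\mathcal S$.
3. Let $b$ be the trailing system in $\mathcal S$. If
$$\sum_{j\in\mathcal S\setminus\{b\}}M_F\big(W_j(n)-W_b(n),n\big)\ \ge\ (|\mathcal S|-1)\,x,\tag{3}$$
remove $b$ from $\mathcal S$ and go to Step 4. Otherwise, go to Step 2.
4. If $|\mathcal S|=1$, select the remaining system. Otherwise, go to Step 3.

Replacing the sum in (3) by a maximum gives exactly the Bonferroni rule at nominal level $1/x$, with $|\mathcal S|$ in place of $K$. The sum is more aggressive. Our validity results cover both rules.

### 2.3. Trailing Procedures and an Essential Property

Call a procedure a *trailing procedure* if it samples each survivor once per iteration, removes systems one at a time, always removes the current trailing system, and stops when one is left. Its decisions may depend on past observations in any way that is equivariant under relabeling of the systems.

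For such a procedure, let $\tau$ be the iteration at which system 1 is removed, with $\tau=\infty$ if this never happens. Let $\mathcal R$ be the set of other survivors at that moment, and put $D_j=W_j(\tau)-W_1(\tau)\ge0$ for $j\in\mathcal R$. Define

$$Y_\gamma=\operatorname*{avg}_{j\in\mathcal R}M_\gamma(D_j,\tau),\qquad Y_F=\int Y_\gamma\,F(d\gamma).$$

All quantities evaluated at $\tau$ are set to zero when $\tau=\infty$. The procedure $Proc(F,x)$ removes the best system exactly when $Y_F\ge x$.

We analyze the rivals in groups. Fix $\mathcal G\subseteq\{2,\dots,K\}$ and let $\mathcal H=\mathcal G\cup\{1\}$. For a permutation $\sigma$ of $\mathcal H$, let $\mathrm P_\sigma$ give system $j\in\mathcal H$ the mean $\mu_{\sigma(j)}$. Let $\mathrm P_0$ give every system in $\mathcal H$ the mean $\mu_1$. Means outside $\mathcal H$ are unchanged.

With $B_j(n)=W_j(n)-\mu_1n$ and $\Delta_1=0$, the likelihood ratio of $\mathrm P_\sigma$ to $\mathrm P_0$ is

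$$Z_\sigma=\prod_{j\in\mathcal H}\exp\{-\Delta_{\sigma(j)}B_j(n_j)-\Delta_{\sigma(j)}^2n_j/2\},$$

where $n_j$ is the current sample size of system $j$. Put

$$L_i=\frac1{|\mathcal H|!}\sum_{\sigma:\,\sigma(i)=1}Z_\sigma .$$

Initially $\sum_iL_i=1$.

**Lemma 1.** *Run a trailing procedure. Give each surviving $i\in\mathcal H$ a score $V_i\ge0$, and each $b\in\mathcal H$ a payoff $U_b\ge0$ on its removal, using rules that treat the members of $\mathcal H$ symmetrically. Let $\Psi=\sum_iL_iV_i$, summed over surviving members of $\mathcal H$. Suppose that:*

*(i) $\Psi\le1$ initially, and a sampling step does not increase $\mathbb E_0[\Psi]$;*

*(ii) removing $b\in\mathcal H$ decreases $\Psi$ by at least $L_bU_b$, and other removals leave $\Psi$ unchanged.*

*Then $\mathbb E[U_1\mathbf 1\{\tau<\infty\}]\le1$.*

**Proof of Lemma 1.** Because $\Psi\ge0$, the expected sum of its decreases at removals is at most one. Evaluating $L_b$ at the removal of $b$, we obtain

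$$1\ge\sum_{b\in\mathcal H}\mathbb E_0[L_bU_b;\ b\text{ is removed}]=\frac1{|\mathcal H|!}\sum_\sigma\mathbb E_\sigma\big[U_{\sigma^{-1}(1)};\ \sigma^{-1}(1)\text{ is removed}\big].$$

By equivariance, each expectation on the right equals $\mathbb E[U_1\mathbf 1\{\tau<\infty\}]$. □

## 3. Setting of Rising Boundaries

This section uses one further assumption.

**Assumption 3.** *The distribution $F$ is concentrated on $(0,\infty)$, and $C_F:=\int(1+\delta/\gamma)^2F(d\gamma)<\infty$.*

When $\delta=0$ we have $C_F=1$. An example for any $\delta$ is the distribution $F_0$ with density $3\gamma^2/(1+\gamma)^4$, for which $C_{F_0}=1+\delta+\delta^2$.

### 3.1. A Supermartingale Based on Ranks

For a function of $q\in\{1,2\}$ variables $d_1,\dots,d_q$, write

$$\mathsf D=\sum_{i=1}^q\partial_i,\qquad \mathcal L_g=\frac12\Big(\sum_{i=1}^q\partial_i^2+\mathsf D^2\Big)-\sum_{i=1}^qg_i\partial_i .$$

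In continuous time, $\mathcal L_g$ is the generator of the leads over the best system of $q$ rivals with gaps $g_1,\dots,g_q$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, let the gaps of $\mathcal G$ lie in an interval $J$, and let $\rho>0$. For $q=1,2$, let $u_q:[0,\infty)^q\to[0,\infty)$ be $C^2$, of at most exponential growth, and zero at the origin. Put $f(d_1,d_2)=1+u_1(d_2)+u_2(d_1,d_2)$. Suppose that for all $g,g_1,g_2\in J$ and $q=1,2$:*

*(a) $\mathcal L_gu_1\le\rho(1+u_1)$ and $\mathcal L_{(g_1,g_2)}f\le\rho f$;*

*(b) $\mathsf Du_q\ge gu_q$;*

*(c) $(\mathsf D+\partial_i)u_q\le gu_q$ on $\{d_i=0\}$, for each $i\le q$.*

*Then, for every trailing procedure,*

$$\mathbb E\Big[e^{-\rho\tau}\Big(1+\operatorname*{avg}_{j}u_1(D_j)+\operatorname*{avg}_{j\ne i}u_2(D_j,D_i)\Big)\Big]\le1,$$

*where the indices range over $\mathcal R\cap\mathcal G$ and pairs are ordered.*

**Proof of Lemma 2.** At time $t$, give a surviving $h\in\mathcal H$ the score

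$$V_h=e^{-\rho t}\Big(1+\operatorname*{avg}_ju_1(W_j-W_h)+\operatorname*{avg}_{j\ne i}u_2(W_j-W_h,W_i-W_h)\Big),$$

where the indices range over the surviving members of $\mathcal H$ that are ahead of $h$. Take $U_b=V_b$. Initially $\Psi=1$. The trailing system enters no score but its own, so condition (ii) of Lemma 1 holds.

It remains to check a sampling step. Interpolate the $B_j$ by Brownian motions, which are standard and independent under $\mathrm P_0$. Fix the values of $\sigma$ on the members already removed. If one of these values is 1, the corresponding terms do not appear in $\Psi$. Otherwise, sum over the assignments of the remaining means to the $k$ surviving members.

This sum is a symmetric function of the survivors' positions. It therefore equals $\Phi(z_1,\dots,z_k,t)$, where $z_1\ge\dots\ge z_k$ are the ranked values of the $B_j$ and $\Phi$ is $C^2$ on the closed set of ordered vectors.

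Ranked independent Brownian motions satisfy

$$dz_s=d\beta_s+dA_s-dA_{s-1}.$$

Here the $\beta_s$ are independent standard Brownian motions, $A_0=A_k=0$, and $A_s$ is continuous, nondecreasing, and increases only when $z_s=z_{s+1}$ (see Banner and Ghomrasni 2008). By Itô's formula, the nonnegative process $\Phi$ is a supermartingale provided that

$$\Big(\partial_t+\frac12\sum_s\partial_{z_s}^2\Big)\Phi\le0,\qquad \nabla_s\Phi\le0\ \text{ on }\{z_s=z_{s+1}\},\tag{4}$$

where $\nabla_s=\partial_{z_s}-\partial_{z_{s+1}}$. In the first iteration the paths start at a common point. There we apply the argument from a time $t>0$ and let $t\downarrow0$, using the growth condition.

The first inequality in (4) holds for each $\sigma$ separately. Indeed, multiplication by $Z_\sigma$ turns the Brownian generator into $\mathcal L_g$. Also, $e^{\rho t}V_h$ equals $1$, $1+u_1$, or an average of values of $f$, according as zero, one, or more members are ahead of $h$. Condition (a) therefore applies.

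For the second inequality, treat the three parts of the score separately. The constant part contributes a smooth symmetric function, on which $\nabla_s$ vanishes at a tie. Now fix $u=u_q$. Its contribution to the score at rank $s$ is $e^{-\rho t}T_s$, where

$$T_s=a_s\sum_{\mathbf r}u(z_{r_1}-z_s,\dots,z_{r_q}-z_s).$$

The sum is over ordered $q$-tuples of distinct ranks smaller than $s$, and $a_s$ is the reciprocal of their number (zero if there are none).

The assignments that place the best mean at a rank other than $s$ or $s+1$ together contribute a function that is symmetric in $z_s$ and $z_{s+1}$. They can be ignored. Pair each remaining assignment $\sigma$, with the best mean at rank $s$ and gap $g$ at rank $s+1$, with the assignment $\sigma'$ that swaps the two. At the tie,

$$Z_\sigma=Z_{\sigma'}=:Z,\qquad \nabla_sZ_\sigma=gZ,\qquad \nabla_sZ_{\sigma'}=-gZ.$$

Consequently,

$$\frac{\nabla_s(Z_\sigma T_s+Z_{\sigma'}T_{s+1})}{Z}=(a_s-a_{s+1}){\sum}'(gu-\mathsf Du)+a_{s+1}{\sum}''\big((\mathsf D+\partial_i)u-gu\big).$$

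The first sum is over tuples of ranks smaller than $s$. If it is nonempty, then $a_s\ge a_{s+1}$, so the first term is nonpositive by (b). The second sum is over tuples of ranks at most $s$ that contain $s$, and $i$ is the position of $s$ in the tuple. There $d_i=0$, so the second term is nonpositive by (c). This proves (4), and Lemma 1 completes the proof. □

For a fixed slope $\gamma>0$, write $Y^{\mathcal G}=\operatorname{avg}_{j\in\mathcal R\cap\mathcal G}M_\gamma(D_j,\tau)$. The next bound does not depend on the size of the group.

**Corollary 1.** *Let Assumptions 1 and 2 hold. If $\gamma>0$, $\kappa\ge\lambda$, and the gaps of $\mathcal G$ lie in $[\kappa-\gamma,\kappa]$, then every trailing procedure satisfies*

$$\mathbb E\big[(Y^{\mathcal G})^{\kappa/\lambda}\big]\le1+\kappa/\gamma .$$

**Proof of Corollary 1.** Let

$$w_\kappa(d)=\frac{\gamma e^{\kappa d}+\kappa e^{-\gamma d}}{\kappa+\gamma}-1 .$$

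Then $w_\kappa(0)=w_\kappa'(0)=0$, and for $d\ge0$,

$$w_\kappa'\ge\kappa w_\kappa\ge0,\qquad w_\kappa''-(\kappa-\gamma)w_\kappa'=\kappa\gamma(1+w_\kappa),\qquad e^{\kappa d}\le\Big(1+\frac\kappa\gamma\Big)(1+w_\kappa).\tag{5}$$

The first inequality holds because $w_\kappa'-\kappa w_\kappa=\kappa(1-e^{-\gamma d})$. Lemma 2 thus applies with $u_1=w_\kappa$, $u_2=0$, and $\rho=\kappa\gamma$. It gives

$$\mathbb E\Big[\operatorname*{avg}_{j\in\mathcal R\cap\mathcal G}e^{\kappa(D_j-\gamma\tau)}\Big]\le1+\kappa/\gamma .$$

The claim follows from Jensen's inequality. □

### 3.2. Statistical Validity

**Theorem 1.** *Under Assumptions 1–3, let $\alpha\in(0,1)$ and*

$$x=\begin{cases}2/\alpha+\sqrt{3/\alpha}+1,&\delta=0,\\[2pt] 5C_F/\alpha+3,&\delta>0.\end{cases}\tag{6}$$

*Then $\mathrm P(Y_F\ge x)\le\alpha$ for every trailing procedure. In particular, for every $K$, the surviving set of $Proc(F,x)$ contains the best system at all iterations with probability at least $1-\alpha$.*

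**Proof of Theorem 1.** Fix $\gamma>0$ and put $\theta=\gamma/\lambda\in(0,1]$. For $k\ge0$, let $\mathcal G_k$ consist of the rivals with gaps in $[\delta+k\gamma,\delta+(k+1)\gamma)$. Corollary 1 with $\kappa=\lambda+k\gamma$ gives

$$\mathbb E\big[(Y^{\mathcal G_k})^{1+k\theta}\big]\le\theta^{-1}+k+1 .$$

Because $Y_\gamma$ is a convex combination of the group averages,

$$(Y_\gamma-c)_+\le\sum_k(Y^{\mathcal G_k}-c)_+ .\tag{7}$$

We also use the elementary inequality

$$(y-c)_+\le\frac{(p-1)^{p-1}}{p^p}\,c^{1-p}y^p\le c^{1-p}y^p,\qquad y\ge0,\ c>0,\ p\ge1,\tag{8}$$

with $0^0=1$. For $c\ge3$, these bounds and $1-e^{-\theta}\ge0.6\,\theta$ give

$$\mathbb E(Y_\gamma-c)_+\le\sum_{k\ge0}(\theta^{-1}+k+1)e^{-k\theta}=\frac{\theta^{-1}}{1-e^{-\theta}}+\frac1{(1-e^{-\theta})^2}\le5\Big(1+\frac\delta\gamma\Big)^2.\tag{9}$$

By Markov's and Jensen's inequalities, for $x>c$,

$$\mathrm P(Y_F\ge x)\le\frac1{x-c}\int\mathbb E(Y_\gamma-c)_+\,F(d\gamma).\tag{10}$$

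Taking $c=3$ proves the case $\delta>0$.

If $\delta=0$, then $\theta=1$. The sequence $(k+2)k^k/(k+1)^{k+1}$ is decreasing and equals $3/4$ at $k=1$. For $c>1$, the first bound in (8) therefore gives

$$\mathbb E(Y_\gamma-c)_+\le2+\frac3{4(c-1)}.$$

With $c=1+\frac12\sqrt{3/\alpha}$, the right side equals $\alpha(x-c)$. Now apply (10). □

**Corollary 2.** *Under the assumptions of Theorem 1, suppose that $F((0,\epsilon))>0$ for every $\epsilon>0$. Then $Proc(F,x)$ stops and selects the best system with probability at least $1-\alpha$. If all means are distinct, it stops with probability one.*

**Proof of Corollary 2.** If $\mu_i>\mu_j$, the strong law gives $M_F(W_i(n)-W_j(n),n)\to\infty$. If the procedure never stops, its surviving set is eventually constant. The left side of (3) is at least $M_F(W_i-W_j,n)$ for any two survivors, so almost surely this final set contains no two different means. In particular, it does not contain system 1. Both claims follow. □

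Theorem 1 gives up a constant factor relative to the nominal threshold $x=1/\alpha$. The next result, proved in Appendix A.1, shows that this factor is unnecessary in the limit.

**Theorem 2.** *Fix $\delta\ge0$ and $F$ satisfying Assumption 3. Then*

$$\limsup_{x\to\infty}\ x\,\sup\mathrm P(Y_F\ge x)\le1,$$

*where the supremum is over all $K\ge2$, all configurations satisfying Assumptions 1 and 2, and all trailing procedures. In particular, $Proc(F,1/\alpha)$ removes the best system with probability at most $(1+o(1))\alpha$ as $\alpha\to0$, uniformly in $K$ and the means.*

Section 4 shows that no constant smaller than one works for all $\delta$ and $F$.

### 3.3. Efficiency

Let $N$ be the number of observations taken from inferior systems until the procedure stops or removes the best system. Let $T$ be the number of iterations until then. On a correct selection, the total sample size is $N+T$. The proofs of the next two results are in Appendix A.2.

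**Theorem 3.** *Under Assumptions 1–3, let $x\ge1$ and $0<\epsilon\le1/2$. Let $J_j$ be the set of slopes $\gamma$ with*

$$\frac{\Delta_j+\delta}2<\delta+\gamma\le(1+\epsilon)\frac{\Delta_j+\delta}2,$$

*and suppose that $F(J_j)>0$ for all $j\ge2$. Then $Proc(F,x)$ satisfies $T\le N-K+2$ and*

$$\mathbb E[N]\le K-1+\frac1{(1-\epsilon)(1-\epsilon^2)}\sum_{j=2}^K\frac4{(\Delta_j+\delta)^2}\left(\log\frac{(j-1)\,x}{\epsilon F(J_j)}+3\right).\tag{11}$$

Suppose that $F$ has full support on $(0,\infty)$ and $x$ is given by (6). Letting $\alpha\to0$ and then $\epsilon\to0$ gives

$$\limsup_{\alpha\to0}\frac{\mathbb E[N]}{\log(1/\alpha)}\le\sum_{j=2}^K\frac4{(\Delta_j+\delta)^2},$$

which is the rate in corollary 2 of Wang et al. (2023). Bound (11) also holds at fixed $\alpha$, and appending worse systems does not change its existing summands.

**Corollary 3.** *Under Assumptions 1 and 2, fix $\delta\ge0$, $x\ge1$, $c>0$, and $\beta>1/2$. If $\Delta_j\ge c(j-1)^\beta$ for all $j$, then $Proc(F_0,x)$ has $\mathbb E[N]\le K+C$ and $\mathbb E[T]\le C$, where $C$ does not depend on $K$.*

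The equally spaced means in the experiments of Wang et al. (2023) satisfy this condition.

The pairwise rule with the fixed factor $K-1$ does not have this property. Fix an infinite sequence of such means and an iteration $n$. By the Borel–Cantelli lemma, $\sup_{j\ge1,\,m\le n}W_j(m)$ is almost surely finite. The probability that any pairwise statistic against system 1 or 2 reaches $(K-1)x$ by iteration $n$ therefore tends to zero. Hence the number of iterations diverges with $K$.

## 4. Setting of Flat and Falling Boundaries

When $\delta>0$, nonpositive slopes also give valid two-system tests. The next result shows that the conclusions of Section 3.2 do not extend to them. Its proof is in Appendix A.3.

**Theorem 4.** *Under Assumption 1, let $\Delta_2=\dots=\Delta_K=\delta>0$, and let $F$ be the point mass at a slope $\gamma\ge-\delta/2$. Let $p_K(x)$ be the probability that $Proc(F,x)$ removes the best system. For each fixed $K\ge2$,*

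$$\lim_{x\to\infty}\frac{p_K(x)}{p_2(x)}=\begin{cases}1,&\gamma>0,\\[2pt] 1+\frac12+\dots+\frac1{K-1},&\gamma=0,\\[2pt] K-1,&-\delta/2\le\gamma<0.\end{cases}$$

The three cases reflect how an error typically occurs: one rival is unusually lucky, and the best system is unusually unlucky. For a rising boundary, the best system then falls behind all the others and is tested with the full correction. For a falling boundary, it stays ahead of the ordinary rivals. They leave first, and the best system is tested with no correction. For a flat boundary, its position among the ordinary rivals is uniform.

For $\gamma>0$, the proof also gives $xp_2(x)\to\nu$, where $\nu$ is the usual overshoot factor for a normal log likelihood ratio. This factor tends to one as $\lambda\to0$ (Siegmund 1985). The constant in Theorem 2 therefore cannot be lowered for all $\delta$ and $F$ at once.

## 5. Numerical Comparison of Thresholds

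Table 1 gives the logarithm of the pairwise evidence that suffices for an elimination when $\delta=0$ and $\alpha=0.05$. The entries are evaluated from the formulas and involve no simulation.

**Table 1.** Log Thresholds with a Guaranteed Error Probability of at Most 0.05

| $K$ | Fixed Bonferroni | Theorem 1, $K$ survivors | Theorem 1, 5 survivors | Theorem 1, 2 survivors |
|---|---|---|---|---|
| 20 | 5.94 | 6.83 | 5.27 | 3.89 |
| 100 | 7.59 | 8.48 | 5.27 | 3.89 |
| 500 | 9.21 | 10.10 | 5.27 | 3.89 |

The new log threshold starts higher by 0.89. It becomes the lower one once fewer than about 41% of the rivals remain. It is thus most useful when a few close competitors outlast many weaker systems.

## 6. Conclusion

For independent normal systems with a common known variance, an elimination procedure with a rising boundary satisfying Assumption 3 may keep all its data and correct only for its survivors. The cost is a factor independent of $K$ at fixed $\alpha$, and this factor can be taken to tend to one as $\alpha\to0$. For the flat and triangular boundaries of Theorem 4, the error inflation is unbounded in $K$.

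Three questions remain open: (1) the exact second-order term in Theorem 2; (2) unequal variances under equal sampling, where our relabeling argument does not apply; and (3) nonnormal observations, which need a substitute for the Brownian calculation in Lemma 2.

## Appendix

### A.1. Proof of Theorem 2

Fix $\gamma>0$. Choose $\eta\in(0,\gamma/2]$ and $\kappa>\lambda$ such that, with $p=\kappa/\lambda$,

$$\frac34\kappa^2+\frac{\eta-\delta}2\kappa-\frac{\delta^2}4<\kappa\gamma,\qquad \frac\kappa2-p(\gamma-\eta)<\frac\delta2.\tag{12}$$

This is possible by continuity. At $(\kappa,\eta)=(\lambda,0)$, the left sides minus the right sides equal $-\gamma^2/4$ and $-\gamma/2$.

Let $\mathcal G$ consist of the rivals with gaps in $[\delta,\delta+\eta]$, and define

$$Q=\operatorname*{avg}_{j\ne i}M_\gamma(D_j,\tau)\,e^{-(\gamma-\eta)D_i},$$

with indices in $\mathcal R\cap\mathcal G$. Then $0\le Q\le Y^{\mathcal G}$. All constants below depend only on $\delta,\gamma,\eta$, and $\kappa$.

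*Step 1: $\mathbb E[Y^{\mathcal G}-Q]\le1$.* We apply Lemma 1 with

$$V_i=\operatorname*{avg}_{j\ne i}M_\gamma(W_j-W_i,n),$$

where $j$ now ranges over all other surviving members of $\mathcal H$. When $\sigma(i)=1$, each summand is a supermartingale under $\mathrm P_\sigma$. This gives condition (i).

Suppose that $b\in\mathcal H$ is removed while $m\ge3$ members survive. Its own term $L_bV_b$ disappears. Every other score $V_i$ increases by at most

$$\frac1{(m-1)(m-2)}\sum_{j\ne i,b}M_\gamma(W_j-W_i,n).$$

Swapping the means assigned to $i$ and $b$, and using $W_i\ge W_b$, shows that

$$L_i\le L_b\,e^{(\delta+\eta)(W_i-W_b)}.$$

Because $\lambda-\delta-\eta=\gamma-\eta$, the total increase in the other terms of $\Psi$ is at most $L_bQ_b$. Here $Q_b$ is defined like $Q$, with $b$ in the role of system 1. If $m\le2$, no score increases and $Q_b=0$. Condition (ii) therefore holds with $U_b=V_b-Q_b\ge0$, which proves the claim.

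*Step 2: $\mathbb E[Q^p]\le C_1$.* Let $v(y)=\sinh(\kappa y)-\kappa y$ for $y\ge0$, and $v(y)=0$ for $y<0$. This function is $C^2$ and satisfies $v'\ge\kappa v\ge0$. We apply Lemma 2 with $J=[\delta,\delta+\eta]$, $\rho=\kappa\gamma$, and

$$u_1=w_\lambda,\qquad u_2(d_1,d_2)=\epsilon\,v(y)e^{\delta d_2/2},\qquad y=d_1-d_2/2,$$

where $\epsilon>0$ is chosen below.

By (5), $u_1$ satisfies (b) and (c), and $\mathcal L_gu_1\le\lambda\gamma(1+u_1)$. Condition (b) holds for $u_2$ because

$$\mathsf Du_2=\tfrac\epsilon2(v'+\delta v)e^{\delta d_2/2}\ge\tfrac12(\kappa+\delta)u_2\ge(\delta+\eta)u_2 .$$

For (c), we have $(\mathsf D+\partial_2)u_2=\delta u_2\le gu_2$. On $\{d_1=0\}$ we have $y\le0$, so $u_2$ and its gradient vanish.

For (a), direct differentiation gives

$$\begin{aligned}\mathcal L_{(g_1,g_2)}u_2&=\epsilon e^{\delta d_2/2}\Big[\tfrac34v''+\big(\tfrac{g_2}2-g_1\big)v'+\big(\tfrac{\delta^2}4-\tfrac{g_2\delta}2\big)v\Big]\\&\le\epsilon e^{\delta d_2/2}\Big[\tfrac34v''+\tfrac{\eta-\delta}2v'-\tfrac{\delta^2}4v\Big].\end{aligned}$$

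As $y\to\infty$, $v'/v\to\kappa$ and $v''/v\to\kappa^2$. By the first inequality in (12), the last bracket is at most $\rho v+C_0$ for all $y$ and some constant $C_0>0$. Together with (5), this yields

$$(\mathcal L_{(g_1,g_2)}-\rho)f\le-\frac{(\kappa-\lambda)\gamma^2}{\lambda+\gamma}e^{\lambda d_2}+\epsilon C_0e^{\delta d_2/2}.$$

The right side is nonpositive for all $d_2\ge0$ if $\epsilon$ is small enough. Lemma 2 thus applies.

The second inequality in (12) gives

$$\big(M_\gamma(d_1,t)e^{-(\gamma-\eta)d_2}\big)^p\le e^{-\rho t}e^{\kappa y}e^{\delta d_2/2}\le C_1e^{-\rho t}f(d_1,d_2).$$

The last step holds because $e^{\kappa y}/(1+v(y))$ and $e^{\delta d_2/2}/(1+w_\lambda(d_2))$ are bounded. Jensen's inequality and Lemma 2 now give $\mathbb E[Q^p]\le C_1$.

*Step 3: the remaining rivals.* Group them by the gap intervals $(\kappa_k-\gamma,\kappa_k]$, where $\kappa_k=\lambda+\eta+k\gamma$ and $k\ge0$. For the first group, use

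$$(Y^{\mathcal G}-c)_+\le(Y^{\mathcal G}-Q)+(Q-c)_+ .$$

Inequality (7) holds for any partition of the rivals. Steps 1 and 2, Corollary 1, and (8) therefore give

$$\mathbb E(Y_\gamma-c)_+\le1+C_1c^{1-p}+\sum_{k\ge0}(1+\kappa_k/\gamma)\,c^{1-\kappa_k/\lambda}.$$

The right side tends to one as $c\to\infty$. It does not depend on $K$, the means, or the procedure.

*Step 4: mixing over slopes.* Let $\phi_c(\gamma)=\sup\mathbb E(Y_\gamma-c)_+$, with the supremum as in the theorem. By Fatou's lemma, $\phi_c$ is a supremum of lower semicontinuous functions, so it is measurable. It decreases in $c$ to a limit of at most one. For $c\ge3$ it is dominated by the $F$-integrable function in (9). Hence $\lim_{c\to\infty}\int\phi_c\,dF\le1$. Taking $c=\sqrt x$ in (10) completes the proof. □

### A.2. Proofs of Theorem 3 and Corollary 3

Extend every system's observations indefinitely. Let $r_n$ be the number of inferior systems that survive iteration $n$ if system 1 also survives it, and let $r_n=0$ otherwise. Then

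$$N=K-1+\sum_{n\ge1}r_n,\qquad T\le1+\sum_{n\ge1}r_n=N-K+2.$$

If $r_n\ge1$, condition (3) fails at the end of iteration $n$. Because $M_F$ is increasing in $d$, every surviving inferior system $j$ then satisfies

$$M_F(W_1(n)-W_j(n),n)<r_nx.$$

At most $\epsilon r_n$ of these systems have $j-1<\epsilon r_n$. All the others have $r_n\le(j-1)/\epsilon$. Therefore,

$$(1-\epsilon)r_n\le\sum_{j=2}^K\mathbf 1\big\{M_F(W_1(n)-W_j(n),n)<(j-1)x/\epsilon\big\}.\tag{13}$$

Fix $j$ and put $\lambda_*=(\Delta_j+\delta)/2$. Restricting the mixture to $J_j$ and applying Jensen's inequality gives

$$\log M_F(W_1(n)-W_j(n),n)\ge\log F(J_j)+S_n,$$

where $S_n$ is a normal random walk. Its drift $I$ is the average of $\lambda(2\lambda_*-\lambda)$ under $F(\cdot\mid J_j)$. Its step variance is $2\bar\lambda^2$, where $\bar\lambda$ is the corresponding average of $\lambda$. Thus

$$I\ge(1-\epsilon^2)\lambda_*^2,\qquad \bar\lambda^2/I\le(1+\epsilon)/(1-\epsilon)\le3 .$$

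Embed $S_n$ in a Brownian motion $S_t$, and put $\ell=\log[(j-1)x/(\epsilon F(J_j))]>0$. The probability $\mathrm P(S_t<\ell)$ decreases in $t$, so

$$\sum_{n\ge1}\mathrm P(S_n<\ell)\le\int_0^\infty\mathrm P(S_t<\ell)\,dt=\frac\ell I+\frac{\bar\lambda^2}{I^2}\le\frac{\ell+3}{(1-\epsilon^2)\lambda_*^2}.$$

The two terms in the equality are the mean time to reach $\ell$ and the mean time spent below $\ell$ afterward. Summing (13) over $n$ proves (11). □

For Corollary 3, take $\epsilon=1/2$. The upper half of $J_j$ has length at least $\Delta_j/8$ and lies in $[\Delta_j/8,2\Delta_j]$. Hence $F_0(J_j)$ is at least a constant multiple of $\Delta_j^3/(1+2\Delta_j)^4$. The $j$th summand in (11) is then at most a constant multiple of

$$\frac{1+\log j+\log(1+\Delta_j)}{\Delta_j^2}.$$

These terms have a uniformly bounded sum when $\Delta_j\ge c(j-1)^\beta$ with $\beta>1/2$. □

### A.3. Proof of Theorem 4

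Take $\mu_1=\delta$ and $\mu_j=0$ for $j\ge2$, and extend all observations indefinitely. The process $M_j(n)=M_\gamma(W_j(n)-W_1(n),n)$ is the likelihood ratio of the model in which system $j$ has mean $\lambda$, system 1 has mean $-\gamma$, and the others have mean zero. Let $\widetilde{\mathrm P}$ be this model for $j=2$. Changing measure to the uniform mixture of these models and using symmetry gives

$$x\,p_K(x)=(K-1)\,\widetilde{\mathbb E}\left[\frac{x\,\mathbf 1\{\tau<\infty\}}{\sum_{j\ge2}M_j(\tau)}\right].\tag{14}$$

The integrand is at most one.

We work under $\widetilde{\mathrm P}$, put $\ell=\log x$, and call systems $3,\dots,K$ *ordinary*. The logarithm of each pairwise statistic is a normal random walk. Its drift is $\lambda^2$ for system 2 against system 1, $\lambda\delta$ for system 2 against an ordinary system, and zero for an ordinary system against system 1.

Let $t(y)$ be the first $n$ with $M_2(n)\ge y$. By the renewal theorem, the overshoot $\log M_2(t(y))-\log y$ converges in law, as $y\to\infty$, to a finite variable $\xi$ with a continuous distribution (Siegmund 1985, chapter 8). Put $\nu=\mathbb E[e^{-\xi}]>0$.

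*Case $\gamma\ge0$.* Every pairwise drift is at most $\lambda^2$. Let $n_\pm=\lfloor\ell/\lambda^2\pm\ell^{2/3}\rfloor$. The centered walks fluctuate by $O_p(\ell^{1/2})$ up to $n_+$, and by $O_p(\ell^{1/3})$ between $n_-$ and $n_+$. Hence the following hold with probability tending to one.

- No pairwise statistic reaches $x/2$ by iteration $n_-$, and $M_2(n_+)\ge Kx$.
- Throughout $[n_-,n_+]$, we have $W_2>W_1$ and $\sum_{j\ge3}M_j\le\sqrt x$.
- Throughout $[n_-,n_+]$, each $W_j-W_1$ with $j\ge3$ keeps its sign and has absolute value at least $\ell^{2/5}$.

Let $r$ be the number of systems ahead of system 1 at iteration $n_-$. In this window, system 1 can be removed only with exactly these $r$ rivals, which requires $M_2\ge rx-\sqrt x$. Conversely, once $M_2\ge rx$, the statistic of system 2 against any system behind system 1 is at least $xe^{\lambda\ell^{2/5}}\ge Kx$ for large $x$. Those systems are removed, and then system 1 is removed. Thus

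$$t(rx-\sqrt x)\le\tau\le t(rx).$$

Given the data up to $n_-$, the number $r$ is fixed, and the distance from $\log M_2(n_-)$ to the two log levels tends to infinity in probability. The levels differ by $o(1)$. The two passage times therefore agree with probability tending to one, and the conditional law of the overshoot converges to that of $\xi$. By (14),

$$x\,p_K(x)=(K-1)\,\nu\,\widetilde{\mathbb E}[1/\max(r,1)]+o(1).$$

If $\gamma>0$, system 1 has the smallest mean under $\widetilde{\mathrm P}$, so $r=K-1$ with probability tending to one. If $\gamma=0$, system 1 is exchangeable with the ordinary systems, so $r$ is asymptotically uniform on $\{1,\dots,K-1\}$. In both cases $xp_2(x)\to\nu$, and the first two limits follow.

*Case $-\delta/2\le\gamma<0$.* Now $\lambda^2<\lambda\delta$, and systems 1 and 2 have positive means. Every pairwise statistic against either of them has drift at most $\lambda^2$, because $-\gamma\le\lambda$. Choose $c\in(\lambda^2,\lambda\delta)$ and let $n_1=\lfloor\ell/c\rfloor$.

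With probability tending to one, no statistic against system 1 or 2 reaches $x$ by iteration $n_1$. Moreover, at $n_1$ each ordinary system is behind both of them, and the statistic of system 2 against it exceeds $Kx$. Exactly systems 1 and 2 then survive, and the procedure thereafter coincides with the two-system procedure on their observations. Also,

$$\sup_{n\ge n_1}\ \sum_{j\ge3}\frac{M_j(n)}{M_2(n)}\to0\quad\text{almost surely}.$$

Equation (14) therefore gives

$$x\,p_K(x)=(K-1)\,x\,p_2(x)+o(1).$$

It remains to show that $\liminf xp_2(x)>0$. The two-system procedure stops by time $t(x)$, and $\tau=t(x)$ whenever it errs. Under $\widetilde{\mathrm P}$, it errs with probability $1/2$ if $\gamma=-\delta/2$, by symmetry. If $\gamma>-\delta/2$, it errs with probability tending to one, because the statistic against system 2 has drift strictly below $\lambda^2$. The overshoot at $t(x)$ is tight, so (14) with $K=2$ is bounded away from zero. □
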